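# An elementary proof of the scaling theorem for the μ-value problems of Rosenbrock systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Prajapati and Sharma, due to Doyle for square blocks, on the structured $\mu$-value of a complex matrix under block-diagonal perturbations with full, possibly rectangular, complex blocks. The theorem says that the diagonal scaling upper bound equals the $\mu$-value when there are at most three blocks, or when the bound is attained with a simple largest singular value. For at most three blocks, we minimize a sum of exponentials of Hermitian forms and read off the scaling from the minimizer. No convexity theorem, separation theorem, rank reduction or singular value perturbation theory is needed. We also prove the accompanying formula in terms of partial isometries, and the $\mu$-value formulas for eigenvalue backward errors of Rosenbrock system matrices.

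## 1. Introduction

A linear time-invariant system $\dot x=Ax+Bu$, $y=Cx+P(\frac{d}{dt})u$ is described by its Rosenbrock system matrix [13]

$$
S(z)=\begin{bmatrix}A-zI_r&B\\ C&P(z)\end{bmatrix},\qquad P(z)=\sum_{j=0}^d z^jA_j, \tag{1.1}
$$

where $A\in\mathbb C^{r,r}$, $B\in\mathbb C^{r,n}$, $C\in\mathbb C^{n,r}$ and $A_j\in\mathbb C^{n,n}$. The backward error of an approximate eigenvalue $\lambda$ is the size of the smallest change in these coefficients that makes $S(\lambda)$ singular. It was studied for the Frobenius norm in [8]. Prajapati and Sharma [12] measured the change by the largest spectral norm of the coefficient perturbations, as Tisseur [14] did for matrix polynomials, and arrived at the following problem.

Let $M\in\mathbb C^{k,p}$, where $k=k_1+\dots+k_m$ and $p=p_1+\dots+p_m$, and let

$$
\mathcal S=\{\operatorname{diag}(\Delta_1,\dots,\Delta_m):\Delta_i\in\mathbb C^{p_i,k_i}\}. \tag{1.2}
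$$

With $\|\cdot\|$ denoting the Euclidean and spectral norms, the *structured $\mu$-value* of $M$ is

$$
\mu_{\mathcal S}(M)=\big(\min\{\|\Delta\|:\Delta\in\mathcal S,\ \det(I_p-\Delta M)=0\}\big)^{-1}. \tag{1.3}
$$

It is zero if no such $\Delta$ exists. The main theorem on this quantity, [12, Theorem 3.2], bounds it by an infimum over diagonal scalings of $M$ and gives two conditions for equality. The harder case is $m\le3$, which Doyle [4] proved for square blocks.

The earlier proofs of this case that we know follow two routes.

- The first studies an optimally scaled matrix [4, 10, 12]. It characterizes the descent directions of a possibly multiple singular value and then uses convexity of the numerical range. An optimal scaling need not exist, so a limiting argument is also required [10, Theorem 8.4]. Troeng [15] shortens this route by invoking a theorem on low-rank solutions of semidefinite programs, but keeps the first and last steps.
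- The second uses duality [9] or the complex S-procedure of Fradkov and Yakubovich [6]; see also [11]. It combines a separation theorem with either a rank reduction or convexity of the joint range of three Hermitian forms.

Our aim is to prove the whole theorem without these ingredients. For $m\le3$ we minimize one explicit function and differentiate it twice, each time in one real variable. The two derivatives show that the terms of the function at the minimizer are the required weights. These weights are automatically positive, so no limiting argument on the scalings is needed.

The $\mu$-value theorems are known, and so is Lemma B.1, which is a form of the complex S-procedure. The contribution is the proof, which draws on three earlier ideas. Exponential sums are used to prove Gordan's theorem of the alternative in [1, Section 2.2]. Obtaining a semidefinite certificate from optimality conditions is the principle behind the Burer–Monteiro method [3, 2]. Removing a cross term by a change of phase is familiar from proofs of the Toeplitz–Hausdorff theorem [7]. We have not seen these ideas combined in this way. None of the cited results is used in the proofs.

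Section 2 reduces the backward errors to $\mu$-values. Section 3 states the $\mu$-value theorems, and Section 4 gives an example. The theorems of Section 3 are proved in Appendices A and B, which are independent of each other.

## 2. Eigenvalue backward error of the Rosenbrock system matrix

Let $T$ be a nonempty subset of $\{A,B,C,P\}$, listing the blocks that may be perturbed. Put $E=\begin{bmatrix}I_r\\0_{n,r}\end{bmatrix}$ and $F=\begin{bmatrix}0_{r,n}\\I_n\end{bmatrix}$. A perturbation of (1.1), evaluated at $\lambda\in\mathbb C$, has the form

$$
\Delta S(\lambda)=E\Delta_AE^T+E\Delta_BF^T+F\Delta_CE^T+\sum_{j=0}^d\lambda^jF\Delta_{A_j}F^T, \tag{2.1}
$$

where the terms belonging to blocks outside $T$ are omitted. The backward error $\eta_T(\lambda)$ is the infimum of the largest norm of the coefficient perturbations, subject to $\det(S(\lambda)-\Delta S(\lambda))=0$. It vanishes if $S(\lambda)$ is singular. We use the conventions $\inf\emptyset=\infty$ and $1/0=\infty$.

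### 2.1. Reduction to a μ-value

Write (2.1) as $\sum_{i=1}^mL_i\Delta_iR_i$, where the $\Delta_i$ are the coefficient perturbations. Let $L=[L_1\ \cdots\ L_m]$, let $R$ have block rows $R_1,\dots,R_m$, and let $\mathcal S$ be the corresponding set (1.2). The next statement collects the formulas of [12, Section 2].

**Theorem 2.1.** *If $S(\lambda)$ is invertible, then $\eta_T(\lambda)=1/\mu_{\mathcal S}(M)$, where $M=RS(\lambda)^{-1}L$.*

*Proof.* For $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_m)$ we have $\Delta S(\lambda)=L\Delta R$ and $\|\Delta\|=\max_i\|\Delta_i\|$. The identity $\det(I-XY)=\det(I-YX)$ gives
$$\det(S(\lambda)-L\Delta R)=\det S(\lambda)\,\det(I-\Delta M).$$
Now compare with (1.3). ∎

### 2.2. Backward error with partial perturbation

Let $\lambda=|\lambda|e^{\mathrm i\theta}$ and $\omega=1+|\lambda|+\dots+|\lambda|^d$. If all $\|\Delta_{A_j}\|\le\varepsilon$, then $\sum_j\lambda^j\Delta_{A_j}=\omega\Delta_P$ with $\|\Delta_P\|\le\varepsilon$. Conversely, every such $\Delta_P$ arises from $\Delta_{A_j}=e^{-\mathrm ij\theta}\Delta_P$.

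Thus the last sum in (2.1) may be replaced by the single term $\omega F\Delta_PF^T$ without changing $\eta_T(\lambda)$. Theorem 2.1 then holds with $m=|T|$. Consequently, if $S(\lambda)$ is invertible and $|T|\le3$, Theorem 3.3 below gives $\eta_T(\lambda)$ exactly, for any degree $d$.

## 3. Structured μ-values of rectangular matrices

Let $M_i\in\mathbb C^{k_i,p}$ be the $i$th block row of $M$, and split $v\in\mathbb C^p$ into blocks $v_i\in\mathbb C^{p_i}$. We begin by restating (1.3) in terms of vectors. This observation is standard; compare [5].

**Lemma 3.1.** *Let $\gamma>0$. Then $\mu_{\mathcal S}(M)\ge\gamma$ if and only if some $v\ne0$ satisfies*

$$
\|M_iv\|\ge\gamma\|v_i\|,\qquad i=1,\dots,m. \tag{3.1}
$$

*Proof.* By (1.3), $\mu_{\mathcal S}(M)\ge\gamma$ means that there are $v\neq0$ and matrices $\Delta_i$ with $\|\Delta_i\|\le1/\gamma$ and $\Delta_iM_iv=v_i$ for all $i$. This implies (3.1). Conversely, given (3.1), take

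$$
\Delta_i=\frac{v_i(M_iv)^*}{\|M_iv\|^2}\ \text{ if }v_i\ne0,\qquad \Delta_i=0\ \text{ if }v_i=0. \tag{3.2}
$$

∎

A matrix is a *partial isometry* if it preserves the norm of every vector orthogonal to its null space. Zero matrices and rank-one matrices of norm one are examples. Let $\mathbb P$ be the set of matrices in $\mathcal S$ whose blocks are partial isometries, and let $\rho$ denote the spectral radius.

**Theorem 3.2** ([12, Theorem 3.1]). *For every $M\in\mathbb C^{k,p}$,*
$$\mu_{\mathcal S}(M)=\max_{P\in\mathbb P}\rho(PM).$$

*Proof.* See Appendix A. ∎

For $x\in\mathbb R^m$, define

$$
D_1(x)=\operatorname{diag}(e^{x_i}I_{k_i})_{i=1}^m,\qquad D_2(x)=\operatorname{diag}(e^{x_i}I_{p_i})_{i=1}^m,\qquad M(x)=D_1(x)MD_2(-x).
$$

**Theorem 3.3** ([12, Theorem 3.2]). *For every $M\in\mathbb C^{k,p}$,*

$$
\mu_{\mathcal S}(M)\le\inf_{x\in\mathbb R^m}\sigma_{\max}(M(x)). \tag{3.3}
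$$

*Equality holds in each of the following cases:*

1. *the infimum is attained at a point $\hat x$ for which $\sigma_{\max}(M(\hat x))$ is a simple singular value;*
2. *$m\le3$, whether or not the infimum is attained.*

*Proof.* See Appendix B. ∎

The proof of case 2 gives the scaling explicitly. For $m\le3$ and $\gamma>\mu_{\mathcal S}(M)$, the function

$$
\Phi(v)=\sum_{i=1}^m\exp\big(\gamma^2\|v_i\|^2-\|M_iv\|^2\big) \tag{3.4}
$$

attains its minimum on $\mathbb C^p$. If $e^{2x_i}$ is its $i$th term at a minimizer, then $\sigma_{\max}(M(x))\le\gamma$.

For four blocks, (3.3) can be strict [10, Section 9.3].

## 4. An example

We illustrate (3.4) in a case where no optimal scaling exists.

**Example 4.1.** Let $M=\begin{bmatrix}0&1\\0&0\end{bmatrix}$, with two scalar blocks. Then $\det(I-\Delta M)=1$ for all $\Delta\in\mathcal S$, so $\mu_{\mathcal S}(M)=0$. Since $\sigma_{\max}(M(x))=e^{x_1-x_2}$, the infimum in (3.3) is not attained. For $0<\gamma<1$,

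$$
\Phi(v)=e^{\gamma^2|v_1|^2-|v_2|^2}+e^{\gamma^2|v_2|^2}.
$$

At a minimizer, $v_1=0$ and $s=|v_2|^2$ solves $e^{-s}=\gamma^2e^{\gamma^2s}$. The two terms are $e^{2x_1}=e^{-s}$ and $e^{2x_2}=e^{\gamma^2s}$, and hence $\sigma_{\max}(M(x))=\gamma$.

## 5. Conclusion

We have derived the $\mu$-value theorems of [12] using only linear algebra, compactness and one-variable calculus. The argument also explains the number three. At a minimizer of (3.4), each block contributes one cross term. A translation removes the first, a change of phase removes the second, and stationarity removes the third.

## Appendix A. Proof of Theorem 3.2

Let $P\in\mathbb P$. Since $\|P\|\le1$, an eigenvector of $PM$ with eigenvalue $\zeta\ne0$ satisfies (3.1) with $\gamma=|\zeta|$. Hence $\rho(PM)\le\mu_{\mathcal S}(M)$. This proves the theorem if $\mu_{\mathcal S}(M)=0$.

Now let $\gamma=\mu_{\mathcal S}(M)>0$. Among the nonzero solutions of (3.1), choose $v$ with the fewest nonzero blocks, and define $\Delta$ by (3.2). It suffices to show that equality holds in (3.1) whenever $v_i\neq0$. Indeed, each block of $P=\gamma\Delta$ is then zero or of rank one and norm one, and $PMv=\gamma v$.

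Suppose instead that $\|M_jv\|>\gamma\|v_j\|>0$ for some $j$. Let $\Delta'$ be $\Delta$ with its $j$th block replaced by zero. Then $I-\Delta'M$ is invertible, because a nonzero null vector would solve (3.1) with fewer nonzero blocks than $v$. For $t<1$ close to $1$, put

$$
u=(I-t\Delta'M)^{-1}(I-\Delta'M)v\neq0.
$$

For $i\ne j$, the $i$th block of $(I-\Delta'M)v$ is zero. Thus $u_i=t\Delta_iM_iu$, which gives

$$
\|M_iu\|\ge(\gamma/t)\|u_i\|.
$$

Since $u\to v$ as $t\to1$, this inequality also holds for $i=j$ when $t$ is close enough to $1$. Lemma 3.1 yields $\mu_{\mathcal S}(M)\ge\gamma/t>\gamma$, a contradiction. ∎

## Appendix B. Proof of Theorem 3.3

We first prove the lemma that settles case 2.

**Lemma B.1.** *Let $m\le3$, let $Q_1,\dots,Q_m\in\mathbb C^{p,p}$ be Hermitian, and put $q_i(v)=v^*Q_iv$. Suppose that $\min_iq_i(v)<0$ for every $v\ne0$. Then there are $d_1,\dots,d_m>0$ such that $\sum_id_iQ_i$ is negative semidefinite.*

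*Proof.* By compactness of the unit sphere, there is $c>0$ with $\min_iq_i(v)\le-c\|v\|^2$ for all $v$. Therefore

$$
\Phi(v)=\sum_ie^{-q_i(v)}\ge e^{c\|v\|^2},
$$

and $\Phi$ has a minimizer $v$. Put $d_i=e^{-q_i(v)}$ and $Q=\sum_id_iQ_i$. For $w\in\mathbb C^p$ and $t\in\mathbb R$,

$$
\Phi(v+tw)=\sum_id_i\exp\big(-2t\operatorname{Re}(v^*Q_iw)-t^2q_i(w)\big). \tag{B.1}
$$

The derivative at $t=0$ vanishes for every $w$, so $Qv=0$.

Fix $w$. We must show that $w^*Qw\le0$. Since $Qv=0$, this number does not change if we add a multiple of $v$ to $w$, or multiply $w$ by a scalar of modulus one. We use these two operations to arrange that

$$
\operatorname{Re}(v^*Q_iw)=0\qquad\text{for all }i. \tag{B.2}
$$

If $v=0$, there is nothing to do. Otherwise, renumber so that $v^*Q_1v<0$, and proceed as follows.

- Add a complex multiple of $v$ to $w$ so that $v^*Q_1w=0$.
- If $m\ge2$, multiply $w$ by a scalar of modulus one so that $\operatorname{Re}(v^*Q_2w)=0$. This preserves $v^*Q_1w=0$.
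- If $m=3$, then $\operatorname{Re}(v^*Q_3w)=0$ follows from $\sum_id_i\,v^*Q_iw=v^*Qw=0$ and $d_3>0$.

By (B.1) and (B.2), we have $\Phi(v+\sqrt s\,w)=\sum_id_ie^{-sq_i(w)}$ for $s\ge0$. This is smallest at $s=0$, so its right derivative there, which is $-w^*Qw$, is nonnegative. ∎

*Proof of Theorem 3.3.* For $\gamma>0$, consider the Hermitian forms

$$
q_i(v)=v^*Q_iv=\|M_iv\|^2-\gamma^2\|v_i\|^2,\qquad i=1,\dots,m.
$$

Condition (3.1) says that $q_i(v)\ge0$ for all $i$. The forms are related to the scalings by the identity

$$
\sum_ie^{2x_i}q_i(v)=\|M(x)y\|^2-\gamma^2\|y\|^2,\qquad y=D_2(x)v. \tag{B.3}
$$

If $\mu_{\mathcal S}(M)>0$, take $\gamma=\mu_{\mathcal S}(M)$ and $v$ as in Lemma 3.1. The left side of (B.3) is then nonnegative, so $\sigma_{\max}(M(x))\ge\gamma$ for every $x$. This proves (3.3), which is trivial if $\mu_{\mathcal S}(M)=0$.

*Proof of 1.* Take $\gamma=\sigma_{\max}(M(\hat x))$. By (3.3) we may assume $\gamma>0$. Put $Q=\sum_ie^{2\hat x_i}Q_i$. By (B.3), $Q$ is negative semidefinite. Since $\gamma$ is a simple singular value, the solutions of $w^*Qw=0$ are the multiples of a single vector $v\neq0$.

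Fix $i$ and let $t>0$. Then $Q+tQ_i=\sum_je^{2x_j}Q_j$ for some $x$, and $\sigma_{\max}(M(x))\ge\gamma$ by the optimality of $\hat x$. By (B.3), there is a unit vector $w_t$ with $w_t^*(Q+tQ_i)w_t\ge0$. Hence

$$
0\le-w_t^*Qw_t\le t\,q_i(w_t).
$$

Any limit point $w$ of $w_t$ as $t\to0$ is thus a unit vector with $w^*Qw=0$ and $q_i(w)\ge0$. It is a multiple of $v$, so $q_i(v)\ge0$. As $i$ was arbitrary, Lemma 3.1 gives $\mu_{\mathcal S}(M)\ge\gamma$.

*Proof of 2.* Take any $\gamma>\mu_{\mathcal S}(M)$. By Lemma 3.1, the forms $q_i$ satisfy the hypothesis of Lemma B.1. Write the resulting weights as $d_i=e^{2x_i}$. The left side of (B.3) is then nonpositive for all $v$, so $\sigma_{\max}(M(x))\le\gamma$. Since $\gamma>\mu_{\mathcal S}(M)$ was arbitrary, equality holds in (3.3). ∎
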